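# Limits and Optimal Rates of Interactive Recommendations in Markets with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider repeatedly allocates $M$ items to $N$ users under capacity and demand constraints. It makes at most $K$ allocations per round and learns a rank-$R$ mean reward matrix from noisy feedback. Erginbas, Phade and Ramchandran left open whether the bound $K$ and the low rank can be exploited together. Counting parameters suggests regret $\widetilde{\mathcal O}(\sqrt{K(N+M)RT})$ in $T$ rounds.

We show that this rate is unattainable in general. Every policy loses an additional polynomial factor, already in a static market of logarithmic rank and in a periodic market of rank two. When the constraints may react to past allocations, we determine the minimax regret up to subpolynomial factors: for $K\le\min(N,M)$, rank one is as hard as full rank. We then show that the suggested rate is correct for well-conditioned matrices of fixed rank. For these, a polynomial-time algorithm that may pay for random samples attains it under arbitrary exogenous capacities and demands.

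## 1 Introduction

Many recommendation systems also allocate. Restaurants have limited tables, libraries have limited copies, and courses have limited seats. A provider in such a market has to learn what its users like while offering only what is available. Collaborative filtering promises to make this affordable, because a rank-$R$ matrix has about $(N+M)R$ parameters rather than $NM$.

Erginbas, Phade and Ramchandran [1] modeled this task as a low-rank combinatorial bandit. Their algorithm LR-COMB has regret $\widetilde{\mathcal O}(\sqrt{NM(N+M)RT})$. Ignoring the rank, but using a bound $K$ on the allocations per round, gives $\widetilde{\mathcal O}(\sqrt{NMKT})$ [2, 3]. In a one-to-one market with $N=M=K$ and fixed rank, both bounds are $N^{3/2}\sqrt T$, so the low-rank bound shows no gain. The authors of [1] identified the joint use of $K$ and the rank as the step that their analysis could not take.

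The natural target is
$$\sqrt{K(N+M)RT}.\tag{1}$$
Indeed, $KT$ observations should determine each entry to accuracy $\sqrt{(N+M)R/(KT)}$, and this error is paid $KT$ times.

**Main Challenges:** Counting parameters controls the *average* error over the pairs that were sampled. Regret depends on the error over the *particular* pairs used by the optimal allocation. Moreover, the provider can only afford to sample pairs that are available and nearly optimal, and these form a graph that it does not choose. A low-rank perturbation may vanish on almost all of this graph and still improve a large allocation. The question is whether such perturbations can stay hidden.

**Hiding and finding low-rank perturbations:** We give two ways to hide them. In the first, many groups of users share a catalog, each valuable item helps only one group, and no group collects enough data to notice. In the second, the valuable pairs form a random induced matching with a tree structure. In the other direction, a well-conditioned matrix can be linearized around a rough estimate, and we show how to keep the linearization error from accumulating.

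**Our contributions:**

- **The rate (1) is false in general (Theorem 1).** In a static market of rank $\mathcal O(\log N)$, every policy has regret at least $N^c\sqrt{K(N+M)T}$ for an absolute constant $c>0$. The same holds at rank two with periodic constraints. No polynomial factor in $R$ repairs (1).
- **Minimax regret under reactive constraints (Theorem 2).** For the general time-varying constraint sets of [1], allowed to depend on past allocations, the better of the two known bounds is optimal up to $(NM)^{o(1)}$. This holds for every rank when $K\le\min(N,M)$, and for all larger $K$ when $N=M$ and $T\ge NR$.
- **An optimal and efficient algorithm (Theorem 3).** If the $R$-th singular value is at least $\lambda\sqrt{NM}$ and the constraints are exogenous, we obtain $\widetilde{\mathcal O}((R/\lambda)\sqrt{K(N+M)T})$ plus a lower-order term. With $N\asymp M$ and bounded capacities and demands, this improves $N^{3/2}\sqrt T$ to the optimal $N\sqrt T$.

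**Related work:**

- **Combinatorial semi-bandits:** The unstructured theory is due to [2, 3]. Our algorithm adapts the layered elimination of Auer [4] and Chu et al. [5] to allocation polytopes.
- **Low-rank bandits without constraints:** For well-conditioned matrices, Jain and Pal [6] obtain regret $T^{2/3}$ per user, and $\sqrt T$ at rank one. Jedra et al. [7] obtain $(N+M)^{3/4}\sqrt T$ with one observation per round. Linearizing around estimated subspaces comes from [7, 8]. Lee et al. [9] ask for the analogue of (1) when one user per round receives one item from the full catalog. Our lower bounds do not apply to that model.
- **Learning in markets:** The authors of [1] later added prices and rejections [10]. Tang, Chen and Xu [11] study low-rank matching in the data-poor regime. Limits on repeated recommendations are studied in [12].
- **Hidden combinatorial structure:** We use Behrend's sets [13] and the induced matchings of Ruzsa and Szemerédi [14], a standard tool in streaming lower bounds [15]. The attribute system behind Theorem 1 is modeled on unique set intersection [16]. Our likelihood estimates adapt second-moment arguments from combinatorial detection [17, 18] to adaptive sampling.

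## 2 Problem setting

We write $[n]=\{1,\dots,n\}$, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, $\|\cdot\|$ for the Euclidean or operator norm, and $\sigma_R$ for the $R$-th singular value. The letter $C$ denotes absolute constants, and $\widetilde{\mathcal O}$ hides logarithmic factors. Allocating item $i\in[M]$ to user $u\in[N]$ yields a random reward with mean $\theta^*_{ui}$. These means form the matrix $\mathbf\Theta^*$.

### 2.1 Optimal allocations

At round $t$ the provider sees a set $\mathcal X_t\subseteq\{0,1\}^{N\times M}$ of valid allocations. The main case is given by integer demands $\mathbf d_t$ and capacities $\mathbf c_t$:
$$\mathcal X_t=\{\mathbf X\in\{0,1\}^{N\times M}:\ \mathbf X\mathbf 1\le\mathbf d_t,\ \mathbf X^{\mathsf T}\mathbf 1\le\mathbf c_t\}.\tag{2}$$
As in [1, Appendix C], we also consider general sets. Every valid allocation has at most $K$ ones in total and at most $b$ ones in any row or column. An optimal allocation $\mathbf X_t^*$ maximizes $\langle\mathbf X,\mathbf\Theta^*\rangle$ over $\mathcal X_t$.

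A market is *exogenous* if the sequence $(\mathcal X_t)$ is fixed in advance, and *static* if this sequence is constant. It is *reactive* if $\mathcal X_t$ is a function of the earlier allocations. An example is a *frequency cap*, which withdraws a pair once it has been allocated $r$ times. The analysis in [1] covers all three cases.

### 2.2 Learning the optimal allocations

The provider chooses $\mathbf X_t\in\mathcal X_t$ and observes the reward of each allocated pair. In [1] it may also sample random pairs for initialization. We account for such samples explicitly. A *query* returns a fresh reward of any pair at any time and costs one unit. Let $Q$ be the number of queries.

### 2.3 Problem formulation

The regret of a policy $\pi$ is
$$\mathcal R(T,\pi)=\sum_{t=1}^T\langle\mathbf X_t^*-\mathbf X_t,\mathbf\Theta^*\rangle ,$$
and its *cost* is $\mathbb E[\mathcal R(T,\pi)+Q]$. Without queries, the cost is the expected regret.

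## 3 Methodology

**Assumption 1.** Rewards are independent and $1$-sub-Gaussian, with means in $[0,1]$.

**Assumption 2.** The rank of $\mathbf\Theta^*$ is at most $R\le\min(N,M)$.

All lower bounds below use standard Gaussian noise and a market that is known to the provider in advance.

### 3.1 Exogenous markets

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for infinitely many $N$, some $M\in[N,2N]$ and every $T\ge N^6$, the following holds. In each case below there is a market of the form (2) in which every policy has, for some $\mathbf\Theta^*$, cost at least*
$$N^{c}\sqrt{K(N+M)T}.$$

*(a) The market is static and $R\le C\log N$.*

*(b) The market is exogenous and periodic, $K=1$, and $R=2$.*

Thus any guarantee $\widetilde{\mathcal O}(f(R)\sqrt{K(N+M)T})+\mathrm{poly}(N,M)$ for static markets needs $f$ to be exponential in $R$. For exogenous markets, no such guarantee exists. The constant $c$ from the proof in Appendix A is very small, so the theorem is a separation and does not identify the exponent.

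### 3.2 Reactive markets

For reactive markets we can identify the exponent.

**Theorem 2.** *Let $h=\min(N,M)$ exceed an absolute constant, and let $\xi=\exp(-C(\log NM)^{2/3})$. Consider policies without queries.*

*(a) For all $K,R,T$ there is a reactive market in which every policy has, for some $\mathbf\Theta^*$,*
$$\mathbb E\,\mathcal R(T,\pi)\ge\xi\min\Big\{\min(K,h)\,T,\ \sqrt{NMT\min(K,Rh)}\Big\}.$$
*Its constraints are constant capacities and demands, a limit on the allocations per round, a fixed set of eligible pairs, and a frequency cap.*

*(b) If $N\le M$ and $T\ge NM$, the lower bound $\xi\sqrt{NMT}$ holds with $K=R=1$ in a reactive market of the form (2).*

*(c) In every reactive market, some policy has expected regret*
$$\widetilde{\mathcal O}\Big(\sqrt{NMT\min(K,R(N+M))}+NM\Big).$$

Part (c) is essentially contained in [1, 3]. Combining it with (a) gives the minimax regret up to a factor $(NM)^{o(1)}$:

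| Range | Minimax regret |
|---|---|
| $K\le\min(N,M)$, any $R\ge1$, any $T$ | $\min\{KT,\sqrt{NMKT}\}$ |
| $N=M\le K$ and $T\ge NR$ | $N\sqrt{T\min(K,RN)}$ |

The proof is in Appendix B.

### 3.3 Debiased low-rank elimination

The perturbations behind Theorem 1 have very small singular values. The next assumption excludes them.

**Assumption 3.** The rank $R$ is known, and $\sigma_R(\mathbf\Theta^*)\ge\lambda\sqrt{NM}$ for a known $\lambda>0$.

For fixed rank and a largest entry of constant order, the usual bounds on incoherence and condition number [6, 7] give $\lambda=\Omega(1)$.

By symmetry let $N\ge M$, and put $n=N+M$. Set
$$\ell=C\log(nT/\lambda),\qquad L=\lceil KT/n\rceil+b,\qquad m=\big\lceil C\ell R(\sqrt L/\lambda+b/\lambda^2)\big\rceil,\qquad\delta=C_1\sqrt{\ell/m},$$
$$\rho=7R\delta/\lambda,\qquad\Delta=8\sqrt R\,\delta/\lambda,\qquad\nu=\sqrt{2\ell}+\rho\Delta\sqrt{2L},\qquad\gamma=\nu^2/\rho^2.$$
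Here $C_1$ is the absolute constant needed in (7) below, and $C$ is sufficiently large in terms of $C_1$.

**Initialization.** Query $\lceil Cn\ell^2/\lambda^2\rceil$ uniformly random pairs and clip each answer $y$ to $[-\ell,\ell]$. Let $\overline{\mathbf\Theta}$ be the average of the matrices with $NMy$ at the queried entry and zeros elsewhere. Let $\mathbf U,\mathbf V$ hold its top $R$ left and right singular vectors. Let $f_u$ and $g_i$ be the rows of $\sqrt N\mathbf U$ and $\sqrt M\mathbf V$, with every row of norm above $8\sqrt R/\lambda$ replaced by zero.

A *calibration* of user $u$ queries $m$ uniformly random items $i$ and returns the average of $y\,g_i$. A calibration of an item does the same with random users and $y\,f_u$. Calibrate every user and item once to obtain *pilots* $\hat p_u,\hat q_i$. Let $\hat S=N^{-1}\sum_uf_u\hat p_u^{\mathsf T}$, and let $A$ be its pseudoinverse.

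**Levels and copies.** Each round is recorded at exactly one of $s_{\max}=\lceil\log_2KT\rceil+1$ levels. At each level, every user and item has a current *copy*. A copy has its own fresh calibration, $\tilde p$ or $\tilde q$, and its own block of $R$ coordinates. It is replaced after the round in which it reaches $L$ recorded samples. Thus a level uses at most $n+2KT/L\le3n$ copies, each with at most $2L$ samples.

For a pair $e=(u,i)$, the current copies define a baseline $\tilde\theta_e=\tilde p^{\mathsf T}A\tilde q$ and a feature $\phi_e\in\mathbb R^{3nR}$. The feature has $A\hat q_i$ in the user's block, $A^{\mathsf T}\hat p_u$ in the item's block, and zeros elsewhere. A recorded sample $j$ keeps its reward $y_j$, baseline $\tilde\theta_j$ and feature $\phi_j$. Each level computes
$$\Sigma=\gamma I+\sum_j\phi_j\phi_j^{\mathsf T},\qquad\hat\theta_e=\tilde\theta_e+\phi_e^{\mathsf T}\Sigma^{-1}\sum_j\phi_j(y_j-\tilde\theta_j),\qquad\omega_e=\sqrt2\,\nu\|\phi_e\|_{\Sigma^{-1}}+\rho\Delta .$$
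Features and baselines come from independent samples. As a result, the baseline errors average out in the regression.

> **Algorithm 1.** At round $t$, set $\mathcal P^1=\operatorname{conv}\mathcal X_t$. For $s=1,2,\dots$:
> 1. Compute the estimates $\hat\theta^s$ and widths $\omega^s$ of level $s$. Let $x$ maximize $\langle x,\omega^s\rangle$ over $\mathcal P^s$.
> 2. If $\langle x,\omega^s\rangle>2^{-s}K$ or $s=s_{\max}$, play a random $\mathbf X_t\in\mathcal X_t$ with mean $x$, record it at level $s$, and end the round.
> 3. Otherwise, let $\mathcal P^{s+1}$ consist of the points of $\mathcal P^s$ whose value under $\hat\theta^s$ is within $2^{1-s}K$ of the maximum over $\mathcal P^s$.

For the constraints (2), the convex hull is the linear relaxation, by total unimodularity. The optimization and rounding steps therefore take polynomial time.

**Lemma 1.** *In an exogenous market under Assumptions 1–3, with probability at least $1-1/(KT)$, we have $|\hat\theta_e-\theta^*_e|\le\omega_e$ for all rounds, levels and pairs.*

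**Theorem 3.** *In every exogenous market under Assumptions 1–3, Algorithm 1 has cost*
$$\widetilde{\mathcal O}\left(\frac R\lambda\sqrt{K(N+M)T}+\frac{R(N+M)b}{\lambda^2}\right).$$
*Conversely, let $N=M$ be divisible by four, and let all capacities and demands equal $b\le N/2$, so that $K=Nb$. Then every policy has cost at least $\sqrt{KNT}/16$ on some matrix with $R=2$ and $\lambda=1/3$.*

When all users and items are present, the queries can be made inside the market.

**Corollary 1.** *Suppose that Assumptions 1–3 hold, that $N\asymp M$, and that the capacities and demands are arbitrary exogenous sequences in $\{1,\dots,b\}$ with $b=\mathcal O(1)$. Then a polynomial-time policy without queries has expected regret $\widetilde{\mathcal O}((R/\lambda)N\sqrt T)$.*

These results are proved in Appendices C and D.

## 4 Conclusion and future directions

The number of parameters does not determine the regret of collaborative filtering under constraints. It gives the right rate for well-conditioned matrices in exogenous markets. Without conditioning it fails by a polynomial factor even in static markets, and reactive constraints can remove the benefit of low rank entirely.

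The exact exponent for exogenous markets without Assumption 3 remains open. Our static example has logarithmic rank and demands close to $\sqrt N$. We do not know whether a static example exists with constant rank, or with unit demands and capacities.

## A Proofs for Exogenous Markets

Auxiliary notation in Appendices A and B is local to each.

### A.1 The construction

Fix the constants $s=2^{1044}$, $a=2^s$ and $q=47s$. Let $L$ be a sufficiently large integer, and set
$$\nu=a^L=2^{sL},\qquad D=\nu^{20},\qquad N=\nu^{41},\qquad M=N+D,\qquad H=2^{86L},\qquad w=q2^LH.$$

An *attribute* is an element of $[L]\times[s]\times[a]$. Its first coordinate is its *layer*, and its first two coordinates are its *cell*. A *type* $x$ is a set containing one attribute from each layer. There are $s^L\nu\le\nu^2$ types, and each has $m=D^2/s^L$ users, for a total of $N$.

There are $D$ *default* items and $N$ *regular* items. Regular item $i$ has a set $y_i$ containing one attribute from each cell. It is *compatible* with type $x$, and with the users of that type, if $x\subseteq y_i$.

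**Lemma 2.** *The sets $y_i$ can be chosen so that every type has at least $D^2/2$ compatible items, and any $j\le q$ distinct items together contain at least $j(s-86)L$ attributes.*

*Proof.* Choose all attributes independently and uniformly within their cells. The number of items compatible with a type is binomial with mean $N/\nu=D^2$. The Chernoff and union bounds give the first property with probability $1-o(1)$.

Expose the $jsL$ attributes of $j$ fixed items one at a time. Each repeats an earlier one with conditional probability at most $q/a\le a^{-1/2}$. Hence at least $86jL$ repeats occur with probability at most $2^{jsL}a^{-43jL}=\nu^{-42j}$. Since $\sum_{j\ge1}N^j\nu^{-42j}=o(1)$, the second property also holds with probability $1-o(1)$. ∎

Fix such sets. The hidden structure is drawn as follows.

1. Each attribute is *active* independently with probability $1/2$. A type is active if all its attributes are.
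2. A regular item is a *candidate* if it has exactly one active attribute in each layer. A candidate is therefore compatible with exactly one active type.
3. Each candidate is *marked* independently with probability $\rho=2^{(s-1)L}/D\le\nu^{-19}$.
4. Each user of an active type receives an independent uniform sign $\sigma_u$. All other users have $\sigma_u=0$.

Given that $x$ is active, a compatible item is a candidate exactly when all its attributes outside $x$ are inactive. It is therefore marked with probability $1/D$. By Lemma 2, any $j\le q$ distinct compatible items satisfy
$$\mathbb P(\text{all are marked}\mid x\text{ active})\le\rho^j2^{-j(s-87)L}=(H/D)^j.\tag{3}$$

For an integer $\tau\ge N^4$, put $\eta=1/(w^2\sqrt m)$ and $\varepsilon=\sqrt{\eta/\tau}$. In the *null* matrix $\mathbf\Theta^0$, default items have mean $(1+\varepsilon)/2$, and compatible pairs have mean $1/2$. The remaining entries are specified in Section A.3. The random *alternative* is the rank-one perturbation
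$$\theta^1_{ui}=\theta^0_{ui}+\varepsilon\,\sigma_u\mathbf 1\{i\text{ is marked}\}.$$

### A.2 Indistinguishability

**Lemma 3.** *Consider a randomized adaptive procedure that samples only compatible pairs, each pair at most $\tau$ times and each user at most $D\tau$ times. Its transcripts under the null and under the random alternative have total variation distance at most $3/\nu$.*

*Proof.* Subtract $1/2$ from all observations. Throughout, the transcript is generated under the null, independently of the hidden structure.

*Reduction to one type.* For a type $x$ and a set $B$ of compatible items, let $n_u$ count the samples of user $u$ on $B$, and let $S_u$ be $\varepsilon$ times their sum. Averaging over the signs gives the likelihood ratio
$$\Lambda^B=\prod_{u\text{ of type }x}\cosh(S_u)\,e^{-\varepsilon^2n_u/2}.$$
Let $\mathbb E_B$ average over the marked items compatible with $x$, given the active attributes, and put $\bar\Lambda_x=\mathbb E_B\Lambda^B$.

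Distinct active types have disjoint users and disjoint candidates. Given the active attributes, the full likelihood ratio is therefore $\prod_{x\text{ active}}\bar\Lambda_x$. By Jensen's inequality, the total variation distance is at most
$$\mathbb E\Big(1-\prod_{x\text{ active}}\bar\Lambda_x\Big)_+\le\mathbb E\sum_{x\text{ active}}(1-\bar\Lambda_x)_+ .$$
Fix $x$ and condition on its being active. It suffices to show that $\mathbb E(1-\bar\Lambda_x)_+\le3\nu^{-3}$.

*Stopping.* As samples arrive, $\Lambda^B$ is a nonnegative martingale. Stop it as soon as one of the following occurs:

- $\Lambda^B>\nu^6$;
- $|S_u|>\kappa:=w\sqrt\eta$ for some user of type $x$;
- $n_u\ge w\tau$ for some user of type $x$.

Let $\widetilde\Lambda^B$ be the final value of the stopped martingale.

By Ville's inequality, the first event has probability at most $\nu^{-6}$. Applying the same inequality to $\exp(\pm tS_u-t^2\varepsilon^2n_u/2)$ shows that a given user has $|S_u|>\kappa$ while $n_u\le w\tau$ with probability at most $2e^{-\kappa^2/(2\eta w)}=2e^{-w/2}$.

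For the third event, condition on the transcript, and let $\tau h_i$ be the number of samples of $(u,i)$. Then $h_i\le1$ and $\sum_ih_i\le D$. Expand the $q$-th power below according to which indices coincide. There are at most $q^q$ patterns, so (3) gives
$$\mathbb E\Big(\sum_{i\in B}h_i\Big)^q\le(qH)^q.$$
Thus $\mathbb P(n_u\ge w\tau)\le2^{-qL}=\nu^{-47}$. Since $m\le\nu^{40}$, for large $L$ we obtain
$$\mathbb P(\text{stop})\le2\nu^{-6}.\tag{4}$$

*Second moments.* A sample $Y$ of a type-$x$ user $u$ on $B$ multiplies $\Lambda^B$ by
$$e^{-\varepsilon^2/2}\big(\cosh\varepsilon Y+\tanh(S_u)\sinh\varepsilon Y\big).$$
Consider the stopped martingales of two sets $B,B'$. The product of their one-step factors has conditional mean one, unless both are still running and the sample is of a type-$x$ user on $B\cap B'$. In that case the conditional mean is
$$\cosh\varepsilon^2+\tanh(S_u)\tanh(S_u')\sinh\varepsilon^2\le1+3\kappa^2\varepsilon^2 .$$
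For $B=B'$ there are at most $mw\tau$ such steps. Hence
$$\mathbb E(\widetilde\Lambda^B)^2\le\exp(3\kappa^2\varepsilon^2mw\tau)=e^{3/w}\le2.\tag{5}$$

Now fix the active attributes and draw $B,B'$ independently. Each item lies in $B\cap B'$ with probability at most $\rho^2$, independently of the transcript. Both martingales are at most $\nu^6$ while running, and type $x$ has at most $mD\tau$ samples. Summing the expected increments of their product gives
$$\operatorname{Var}\big(\mathbb E_B\widetilde\Lambda^B\big)\le3\nu^{12}\kappa^2\varepsilon^2\rho^2mD\tau=3\nu^{12}\rho^2D/w^2\le\nu^{-6}.\tag{6}$$

Finally, $\bar\Lambda_x\ge\mathbb E_B\widetilde\Lambda^B-\mathbb E_B[\widetilde\Lambda^B\mathbf 1\{\text{stop}\}]$, and $\mathbb E_B\widetilde\Lambda^B$ has mean one. By Cauchy–Schwarz and (4)–(6),
$$\mathbb E(1-\bar\Lambda_x)_+\le\nu^{-3}+2\nu^{-3}.\qquad∎$$

### A.3 Proof of Theorem 1

Split the compatible items of each type into $D$ *menus*, each of size at least $D/2$. Given that the type is active, the number $Z$ of marked items in a menu has mean $z\ge1/2$. By (3), $\mathbb EZ^2\le z+H^2z^2\le2H^2z^2$, so $\mathbb P(Z>0)\ge1/(2H^2)$. Under the alternative, a given menu of a given user therefore contains an item of mean $1/2+\varepsilon$ with probability at least
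$$\varphi=2^{-L}/(4H^2).$$

**Market (a).** Every user has demand $D$, every item has capacity $N$, and $\tau=T$. Thus $K=ND$. For a user of type $x$ and a regular item $i$, set
$$\theta^0_{ui}=\frac14+\frac{|x\cap y_i|}{4L}.$$
Incompatible pairs then have null mean at most $1/2-1/(4L)$. Each row of $\mathbf\Theta^0$ is an affine function of the indicator vector of $x$, so both matrices have rank at most $saL+2=\mathcal O(\log N)$.

**Market (b).** The rounds cycle through all $ND$ pairs consisting of a user and one of its menus. That user has demand one. The items of that menu and one default item have capacity one. All other demands and capacities are zero. Every regular item has null mean $1/2$, so both matrices have rank at most two. Put $\tau=\lfloor T/(ND)\rfloor$ and count only the first $ND\tau$ rounds.

**Reduction to testing.** Each market has $J=ND\tau$ allocation slots. Let $F$ be the fraction of slots not filled by default items. The null regret is at least $\varepsilon JF/2$. Under the alternative, the optimum exceeds the all-default value by at least $\varepsilon J\varphi/2$ in expectation, while the policy exceeds it by at most $\varepsilon JF/2$. The two expected regrets therefore sum to at least
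$$\tfrac12\varepsilon J(\varphi-\mathrm{TV}),$$
where $\mathrm{TV}$ is the total variation distance between the two transcripts.

**Observations outside Lemma 3.** Call an observation *costly* if it is a query or an allocation of an incompatible regular item. Each costs at least $1/(4L)$ under the null. We may assume that the null cost is at most $\varepsilon J$, since otherwise the bound below already holds.

Halt the policy just before its number of costly observations exceeds $\varphi^2/(4\varepsilon^2)$. By Markov's inequality and $\tau\ge N^4$, the null probability of halting is at most
$$\frac{16L\varepsilon^3J}{\varphi^2}\le\frac{16LND}{\varphi^2\sqrt\tau}\le\frac\varphi8 .$$
Under the alternative, replace the costly observations of the halted policy by null observations. Each contributes at most $\varepsilon^2/2$ to the relative entropy, so Pinsker's inequality bounds the resulting change in total variation by $\varphi/4$.

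The modified procedure can simulate its costly and default observations itself, so Lemma 3 applies to it. Hence $\mathrm{TV}\le\varphi/8+\varphi/4+3/\nu\le\varphi/2$.

**Conclusion.** Some matrix has cost at least $\varepsilon J\varphi/8$. Since $\eta D=s^{L/2}/w^2$ and $s^{1/4}=2^{261}$,
$$\frac{\varepsilon J\varphi}{8}=\frac{\varphi\,s^{L/4}}{8w}\,N\sqrt{D\tau}=\frac{2^L}{32q}\,N\sqrt{D\tau}.$$
In both markets $N^2D\tau\ge K(N+M)T/6$. Since $2^L=N^{1/(41s)}$, the theorem follows with $c=1/(42s)$. ∎

## B Proofs for Reactive Markets

### B.1 A random induced matching

Let $n=\lceil\exp((\log h)^{2/3})\rceil$ and $J=\lfloor\log h/\log n\rfloor$. By Behrend's theorem [13], there is a set $Z\subseteq[\lfloor n/2\rfloor]$ of size $m\ge ne^{-C\sqrt{\log n}}$ in which $z+z''=2z'$ forces $z=z'=z''$. Both sides of this equation lie in $[2,n]$, so the same holds modulo $n$. Put $N_0=n^J$ and $k=m^J$. Then
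$$he^{-C(\log h)^{2/3}}\le k\le N_0\le h.$$

A *block* consists of $N_0$ users and $N_0$ items, each indexed by $\mathbb Z_n^J$. A pair $(u,i)$ in a block is eligible if $i-u\in Z^J$. Tile the matrix with $\lfloor N/N_0\rfloor\lfloor M/N_0\rfloor$ blocks. The set $G$ of eligible pairs satisfies $|G|\ge NMk/(4N_0)$.

Choose a block uniformly. Give each word over $Z$ of length less than $J$ an independent uniform label $x(\cdot)\in\mathbb Z_n$. For $z\in Z^J$, define a user and an item of that block by
$$u(z)_j=x(z_1,\dots,z_{j-1})+z_j,\qquad i(z)_j=x(z_1,\dots,z_{j-1})+2z_j .$$

The pair $(u(z),i(z'))$ is eligible exactly when $z=z'$. Indeed, suppose it is eligible and the words agree before position $j$. Then $2z'_j-z_j\in Z$, so they also agree at position $j$. The $k$ pairs $(u(z),i(z))$ therefore form an induced matching of $G$.

For $k'\le k$, keep a uniformly random set of $k'$ words, independently of the labels, and call the resulting matching $W$. Each $e\in G$ lies in $W$ with probability $k'/|G|$. Let $\mathbf I_W$ be the rank-one indicator matrix of the pairs whose user and item are both covered by $W$. On $G$, this matrix equals the indicator of $W$.

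**Lemma 4.** *Let $p=\lceil\log(e|G|)\rceil$ and $\eta=1/(Jmp^2)$, and suppose $r\varepsilon^2\le\eta$. Observe $r$ independent samples from $\mathcal N(\varepsilon\mathbf 1\{e\in W\},1)$ for every $e\in G$. Let $a_e\ge0$ be functions of these data and of independent randomness, with $\sum_ea_e\le A$. Then*
$$\mathbb E\sum_{e\in W}a_e\le3Ak'/|G|.$$

*Proof.* Let $W,W'$ be independent copies conditioned to contain $e$. Call a word *open* if its two labels agree. The $J$ proper prefixes of the word of $e$ are open. Every other word of length less than $J$ is open independently with probability $1/n$. The overlap $|W\cap W'|$ is at most the number of full words whose proper prefixes are all open.

Let $t=1/(Jm)$. Let $\psi_j$ be the logarithmic moment generating function, at $t$, of this count in an unconditioned subtree of height $j$. Then
$$\psi_0=t,\qquad e^{\psi_{j+1}}=1+(e^{m\psi_j}-1)/n.$$
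If $\psi_j\le t$, then $m\psi_j\le1$, and so $\psi_{j+1}\le2m\psi_j/n\le t$. The conditioned tree consists of the path of $e$ and $J(m-1)$ independent subtrees. Hence
$$\log\mathbb E\,e^{t|W\cap W'|}\le t\big(1+J(m-1)\big)\le1 .$$

Let $\Lambda_e$ be the likelihood ratio of the data given $e\in W$ against pure noise, and let $\mathbb E_0$ denote expectation under pure noise. For independent conditioned copies $W_1,\dots,W_p$, Gaussian integration and Hölder's inequality give
$$\mathbb E_0\Lambda_e^p=\mathbb E\exp\Big(r\varepsilon^2\sum_{j<j'}|W_j\cap W_{j'}|\Big)\le\mathbb E\exp\big(\eta p^2|W_1\cap W_2|\big)\le\exp(1).$$
Thus $\mathbb E_0\max_e\Lambda_e\le(\exp(1)|G|)^{1/p}\le3$. The claim follows from
$$\mathbb E\sum_{e\in W}a_e=\frac{k'}{|G|}\,\mathbb E_0\sum_e\Lambda_ea_e.\qquad∎$$

### B.2 Proof of Theorem 2

**(a)** Set
$$k'=\min(K,k),\qquad R'=\min(R,\lfloor K/k'\rfloor,\lfloor N_0/12\rfloor),\qquad K'=R'k',$$
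$$r=\lceil12K'T/|G|\rceil,\qquad\varepsilon=\min(\sqrt{\eta/r},1/R').$$
Then $K'\le|G|/12$ and $K'\ge e^{-C(\log h)^{2/3}}\min(K,Rh)$.

All capacities and demands equal $R'$. An allocation may use at most $K'$ pairs of $G$, each previously allocated fewer than $r$ times. Let $\mathbf\Theta^*=\varepsilon\sum_{j\le R'}\mathbf I_{W_j}$, where the $W_j$ are independent copies of $W$.

Draw the $r$ possible rewards of each eligible pair in advance. Fix $j$ and condition on the other matchings, whose contributions can be subtracted. We apply Lemma 4 twice.

- Let $a_e$ be the number of times $e$ is allocated. The expected number of allocations in $W_j$ is at most $3K'Tk'/|G|\le k'T/4$.
- Let $a_e$ indicate that $e$ ever reaches the cap. At most $K'T/r\le|G|/12$ pairs do so. In expectation, at most $k'/4$ of them lie in $W_j$.

The pairs of $\bigcup_jW_j$ that never reach the cap form a valid allocation in every round. The expected regret is therefore at least
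$$\varepsilon R'T\Big(\frac{3k'}4-\frac{k'}4\Big)=\frac{\varepsilon K'T}2\ge\frac1{10}\min\Big\{k'T,\ \sqrt\eta\,K'T,\ \sqrt{\eta|G|K'T}\Big\},$$
where we used $r\le\max(2,24K'T/|G|)$. The bounds on $k$, $K'$, $|G|$ and $\eta$ give the claim.

**(b)** Keep only one row of blocks, so that $|G|\ge kM/2$. Take $k'=k$, $r=\lceil12T/|G|\rceil$, $\varepsilon=\sqrt{\eta/r}$ and $\mathbf\Theta^*=\varepsilon\mathbf I_W$. The $N_0$ users take turns having demand one. An item has capacity one if its pair with the current user is eligible and below the cap, and zero otherwise.

The same two applications of Lemma 4 bound the expected rewards. The optimum earns at least $\frac34\varepsilon k\lfloor T/N_0\rfloor$, and the policy earns at most $3\varepsilon T/N_0$. Since $k\ge24$ for large $h$, the expected regret is at least $\varepsilon kT/(4N_0)\ge\xi\sqrt{NMT}$.

**(c)** Let $n_{t,e}$ count the earlier allocations of $e$. For either optimistic policy below, with estimates restricted to $[0,1]$, first allocations contribute at most $NM$ in total. The following sums are over pairs with $n_{t,e}\ge1$.

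Entrywise optimism [3] has remaining regret
$$\widetilde{\mathcal O}\Big(\sum_t\sum_{e\in\mathbf X_t}n_{t,e}^{-1/2}\Big)=\widetilde{\mathcal O}(\sqrt{NMKT}).$$

For LR-COMB, take the initial estimate zero and the regularization $1/(NM)$. By Lemma 1 and the covering bound of [1], with high probability every confidence set contains $\mathbf\Theta^*$ and has squared radius $\beta=\widetilde{\mathcal O}(R(N+M))$ in the seminorm with weights $n_{t,e}$. By optimism and Cauchy–Schwarz, the remaining regret is at most
$$2\sqrt\beta\sum_t\Big(\sum_{e\in\mathbf X_t}n_{t,e}^{-1}\Big)^{1/2}\le2\sqrt{\beta TNM(1+\log T)}.$$
Neither argument depends on how $\mathcal X_t$ arises from the past. ∎

## C Proofs for Confidence Intervals

We prove Lemma 1. Each high-probability statement below fails with probability at most $Cne^{-\ell}$. There are polynomially many such statements in $n$ and $T$, so a union bound suffices.

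### C.1 An exact factorization

Clipping changes each mean by at most $\lambda/16$. With $n_0$ initial queries, the matrix Bernstein inequality [19, Theorem 1.6] gives
$$\|\overline{\mathbf\Theta}-\mathbb E\overline{\mathbf\Theta}\|=\mathcal O\Big(\sqrt{NMn\ell/n_0}+NM\ell^2/n_0\Big).$$
Thus $\|\overline{\mathbf\Theta}-\mathbf\Theta^*\|\le\lambda\sqrt{NM}/8$. Two applications of Weyl's inequality give $\sigma_R(\mathbf U^{\mathsf T}\mathbf\Theta^*\mathbf V)\ge\frac34\lambda\sqrt{NM}$.

On each side, at most a fraction $\lambda^2/64$ of the rows is replaced by zero. Since the entries of $\mathbf\Theta^*$ are at most one, each of these two replacements changes the product by at most $\lambda\sqrt{NM}/8$. Define
$$p_u=\frac1M\sum_i\theta^*_{ui}g_i,\qquad q_i=\frac1N\sum_u\theta^*_{ui}f_u,\qquad S=\frac1N\sum_uf_up_u^{\mathsf T}.$$
Then $\|p_u\|,\|q_i\|\le1$ and $\|S^{-1}\|\le2/\lambda$. Substituting any rank-$R$ factorization of $\mathbf\Theta^*$ shows that
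$$\theta^*_{ui}=p_u^{\mathsf T}S^{-1}q_i .$$
From now on we condition on the initial queries.

### C.2 Calibrations

A calibration of user $u$ is unbiased for $p_u$. For a uniformly random item, $\mathbb E\,g_ig_i^{\mathsf T}\preceq I$ and $\|g_i\|\le8\sqrt R/\lambda$.

Stack any collection of independent user calibrations into $\tilde p$, with mean $p$, and fix a vector $a$. The summands of $\langle a,\tilde p\rangle$ satisfy Bernstein's moment condition [20, Theorem 2.10] with variance parameter $\mathcal O(\|a\|^2/m)$ and scale $\mathcal O(\sqrt R\|a\|/(\lambda m))$. Since $m\ge R\ell/\lambda^2$, with probability at least $1-2e^{-\ell}$,
$$|\langle a,\tilde p-p\rangle|\le\delta\|a\|.\tag{7}$$
The same holds for items.

Applying (7) to each coordinate, every calibration has error at most $\sqrt R\delta\le\lambda/4$. Applying it to each entry of $\hat S$ gives $\|\hat S-S\|\le R\delta/\sqrt N\le\lambda/4$. Hence $A=\hat S^{-1}$, $\|A\|\le4/\lambda$, and each block of a feature has norm at most $5/\lambda$.

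### C.3 The estimation error

Give each level its own independent table of rewards and calibrations. A round reads rewards from the table of the level at which it is recorded. That level is chosen before the rewards are seen, so the law of the process is unchanged.

Condition on the pilots, the rounding randomness and the tables of the levels below $s$. The constraints are exogenous, and the widths of level $s$ do not use its table. By induction on the round, the pairs and copies recorded at level $s$ are then fixed. The rewards and calibrations of level $s$ remain independent.

Give the target pair the index $0$. Let $\Phi$ have the recorded features as rows, and put $w=\Phi\Sigma^{-1}\phi_0$, $h_0=1$ and $h_j=-w_j$. Then
$$\hat\theta_0-\theta^*_0=\sum_{j\ge1}w_j(y_j-\theta^*_j)+\sum_{j\ge0}h_j(\tilde\theta_j-\theta^*_j).\tag{8}$$
The first sum is at most $\sqrt{2\ell}\|w\|$ in absolute value with high probability.

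For the second sum, put $r_u=(S-\hat S)^{\mathsf T}S^{-\mathsf T}p_u$. For any pair of copies,
$$\tilde\theta-\theta^*_{ui}=(\tilde p-p_u)^{\mathsf T}A\tilde q+(\tilde q-q_i)^{\mathsf T}A^{\mathsf T}p_u+r_u^{\mathsf T}Aq_i .$$
Grouping by copy turns the second sum of (8) into
$$\langle\tilde p-p,a^{(1)}\rangle+\langle\tilde q-q,a^{(2)}\rangle+\langle r,a^{(3)}\rangle .$$
The blocks of $a^{(1)},a^{(2)},a^{(3)}$ are the $h$-weighted sums of $A\tilde q$, $A^{\mathsf T}p_u$ and $Aq_i$, respectively.

Replacing $\tilde q$, $p_u$ and $q_i$ by the pilots changes each summand by at most $\Delta|h_j|$. It also turns $a^{(k)}$ into the user part or the item part of $z=\phi_0-\Phi^{\mathsf T}w$. Every copy has at most $2L$ samples, so Cauchy–Schwarz within each block gives
$$\|a^{(k)}\|\le\|z\|+\Delta+\Delta\sqrt{2L}\,\|w\|,\qquad k=1,2,3.$$

Apply (7) to the first inner product conditionally on the item calibrations, and to the second directly. There are at most $3n\le6N$ user copies, so
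$$\|r\|\le\sqrt{6N}\cdot\frac{2R\delta}{\lambda\sqrt N}\le\frac{5R\delta}\lambda .$$
Since $2\delta+5R\delta/\lambda\le\rho$, we obtain
$$|\hat\theta_0-\theta_0^*|\le\rho\|z\|+\nu\|w\|+\rho\Delta .$$
Finally, $z=\gamma\Sigma^{-1}\phi_0$, which gives $\rho^2\|z\|^2+\nu^2\|w\|^2=\nu^2\|\phi_0\|^2_{\Sigma^{-1}}$. The error is therefore at most $\omega_0$. ∎

## D Proofs for Regret Bounds

### D.1 Proof of Theorem 3

**Upper bound.** On the event of Lemma 1, induction on $s$ shows that $\mathbf X_t^*\in\mathcal P^s$ and that every point of $\mathcal P^s$ has regret at most $8\cdot2^{-s}K$. The point $x$ that is played therefore has regret at most $8\langle x,\omega^s\rangle+4/T$. Rounding preserves expectations, and failure of the event contributes at most one. It remains to bound the total width of the pairs recorded at a level.

Let $B_t=\sum_{e\in\mathbf X_t}\phi_e\phi_e^{\mathsf T}$. Each block occurs in at most $b$ terms, so $B_t\preceq(50b/\lambda^2)I$. The eigenvalues of $\Sigma^{-1}B_t$ therefore lie in $[0,\beta]$, where $\beta=50b/(\lambda^2\gamma)$. On this interval $v\le(1+\beta)\log(1+v)$. Telescoping $\log\det\Sigma$ over the rounds of the level gives
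$$\sum_t\sum_{e\in\mathbf X_t}\|\phi_e\|_{\Sigma^{-1}}^2\le(1+\beta)\,3nR\log(1+\beta T).$$
The choice of $m$ ensures that
$$\rho\Delta=\mathcal O\big(\sqrt R/(\lambda\sqrt L)\big),\qquad\nu^2(1+\beta)=\nu^2+50b\rho^2/\lambda^2=\mathcal O(\ell+R/\lambda^2).$$
By Cauchy–Schwarz and $L\ge KT/n$, the total width at the level is at most
$$\sqrt{6\nu^2(1+\beta)KTnR\log(1+\beta T)}+\rho\Delta KT=\widetilde{\mathcal O}\big((R/\lambda)\sqrt{KnT}\big).$$
There are logarithmically many levels. The number of queries is
$$\widetilde{\mathcal O}(nm)=\widetilde{\mathcal O}\big((R/\lambda)\sqrt{KnT}+Rnb/\lambda^2\big),$$
which completes the upper bound.

**Lower bound.** Let $\theta^*_{ui}=(1+s_uv_i)/2$, where half of the $v_i$ equal $1$ and half equal $-1$. Group the users in pairs with opposite values of $s_u$. In $N/4$ pairs, $|s_u|=1$. In the other $N/4$ pairs, $|s_u|=\varepsilon=1/(2\sqrt{bT})$, and the orientations are independent and uniform. The singular values are $N/2$ and $\|s\|\sqrt N/2\ge N/3$.

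The optimum fills every slot of every user with an item of the correct sign. The cost therefore splits into nonnegative contributions of the pairs.

Fix a pair with $|s_u|=\varepsilon$ and all other orientations. Suppose first that, under either orientation, its rows receive at most $bT$ queries in expectation. The relative entropy between the two orientations is then at most $3bT\varepsilon^2/2=3/8$, so their total variation distance is below $1/2$. Any way of using one of its $2bT$ slots loses at least $\varepsilon$ under one of the two orientations. The two costs thus sum to at least $bT\varepsilon=\sqrt{bT}/2$. If there are more queries, their price gives the same bound.

Averaging over the orientations and summing over the $N/4$ pairs gives $N\sqrt{bT}/16=\sqrt{KNT}/16$. ∎

### D.2 Proof of Corollary 1

Run Algorithm 1 with the valid bound $K=bn$. Then $L>bT$, so no copy is ever replaced, and all queries can be made in advance. Their locations do not depend on any answers.

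By the Chernoff bound and $N\asymp M$, these locations form a bipartite multigraph of maximum degree $\widetilde{\mathcal O}(m)$ with probability at least $1-1/(KT)$. By König's edge-coloring theorem, this multigraph splits into $\widetilde{\mathcal O}(m)$ matchings. Every matching is a valid allocation in every round, so we reserve that many initial rounds for them.

Together with Theorem 3, this gives expected regret $\widetilde{\mathcal O}((R/\lambda)N\sqrt T+RN/\lambda^2)$. The regret is also $\mathcal O(NT)$, and
$$\min(NT,RN/\lambda^2)\le N\sqrt{RT}/\lambda,$$
so the second term can be dropped. ∎
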